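\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\title{Universality of Yuille-Poggio's Trajectories and\\ Quartic Lifts for Polynomial Minimization on a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward heat-flow method convexifies a polynomial by Gaussian filtering and follows the minimizer back to scale zero. It may miss the global minimizer in degree six or in two variables. We show that additional variables remove this obstruction, up to any prescribed accuracy. From a rational polynomial $p$ in $d$ variables we construct a diagonal quartic $\sum_i z_i^4+z^TAz+b^Tz$ whose heat evolution has a unique, nondegenerate global minimizer at \emph{every} scale. The method reaches the global minimizer of this quartic, and an explicit affine map sends it to an $\varepsilon$-minimizer of $p$ on $[-1,1]^d$. The construction takes time polynomial in the size and degree of $p$ and in $\log(1/\varepsilon)$. Its coefficients are exponentially large, and it does not give a fast algorithm. Instead it shows that global minimization remains NP-hard when the global minimizer never jumps or degenerates under smoothing. The proof rests on a universality theorem: heat trajectories of diagonal quartics approximate every quantitatively nondegenerate interior branch of minimizers of a homotopy given by a bounded arithmetic circuit, and they inherit global optimality when the branch has it with a margin. We also deduce that deciding whether a nondegenerate trajectory ends at the global minimizer is PSPACE-complete.
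\end{abstract}

\noindent\textbf{Keywords:} polynomial optimization $\cdot$ heat equation $\cdot$ Yuille-Poggio's trajectory $\cdot$ Steklov regularization $\cdot$ graduated optimization $\cdot$ reversible computation

\noindent\textbf{Mathematics Subject Classification:} 90C26 $\cdot$ 90C60 $\cdot$ 35K05 $\cdot$ 65H20

\section{Background and Motivations}

Smoothing an objective by the heat equation and tracking the surviving minimizer backwards is an old strategy in global optimization \cite{PKS}. For polynomials, J.~Zhu, S.~Zhao and G.~Liu \cite{ZZL} proposed in 2014 a backward flow based on quadratic regularization. O.~Ar\i kan, R.S.~Burachik and C.Y.~Kaya found a quartic counterexample to it \cite{ABK1}. They then proved that a flow based on Steklov averaging does minimize univariate quartics \cite{ABK}.

In 2023, Q.~Wang \cite{Wang} studied the Gaussian version with the trajectory equation of A.L.~Yuille and T.~Poggio \cite{YP}. For a univariate quartic, he showed that heat evolution preserves the order of the two minimum values, so that the global minimizer stays global at all scales. This fails in degree six. There the method succeeds only when the global minimizer lies in what he calls the escape zone. He left two matters to future work: how to reach the remaining minimizers, and what happens in several variables.

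In several variables, Burachik and Kaya \cite{BK} extended the Steklov method to quartics. They gave a bivariate counterexample and many successful experiments. Their model class consists, after a scaling of the variables, of the \emph{diagonal quartics}
\begin{equation}\label{eq:P}
P(z)=\sum_{i=1}^{\nu}z_i^4+z^TAz+b^Tz,\qquad z\in\R^\nu,\quad A=A^T.
\end{equation}
These are univariate quartics with bilinear couplings.

\begin{remark}
On the class \eqref{eq:P}, heat evolution, Steklov averaging and quadratic regularization each add a multiple of $|z|^2$ and a constant. All three methods therefore follow the same curve, and our results apply to each of them. The same family, with a linear term and site-dependent gains allowed, describes gain annealing in the coherent Ising machine \cite{YMG}.
\end{remark}

The best possible situation for these methods is the one found in one variable: at every scale the global minimizer is unique and nondegenerate. It then moves analytically, and no other minimum ever overtakes it. We call a quartic with a quantitative form of this property \emph{exact} (Definition \ref{def:exact}). Stronger hypotheses of the same kind, which also control the size of the basins, are the basis of the guarantees for graduated optimization in \cite{HLS}. It is natural to expect that exact quartics are very special, and that they express only easy problems.

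We prove that they can express every minimization problem whose cost is computed by a Boolean circuit. Our results are the following.
\begin{enumerate}
\item \emph{Universality} (Theorem \ref{thm:univ}). Take a homotopy given by a bounded arithmetic circuit, with a quantitatively nondegenerate interior branch of local minimizers whose start is approximately known. Up to any $\varepsilon$, this branch is an affine image of the heat trajectory of a diagonal quartic of polynomial size. If the branch is globally optimal with a margin, the quartic is exact.
\item \emph{Exact lifts} (Theorems \ref{thm:lift} and \ref{thm:poly}). Minimizing a cost computed by a Boolean circuit reduces in polynomial time to minimizing an exact quartic. So does minimizing a polynomial on a box within $\varepsilon$, with the degree counted in the input size. Hence minimizing exact quartics is NP-hard (Theorem \ref{thm:np}).
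\item \emph{The escape criterion} (Theorem \ref{thm:pspace}). Deciding whether a nondegenerate trajectory ends at the global minimizer is PSPACE-complete, even when an approximation of that minimizer is supplied.
\item \emph{Oscillation} (Theorem \ref{thm:osc}). The trajectory of an exact quartic can cross a hyperplane $2^{\Omega(\nu)}$ times, and never more than $3^\nu$ times.
\end{enumerate}

The closest earlier complexity result is that of P.W.~Goldberg, C.H.~Papadimitriou and R.~Savani \cite{GPS}. They proved that homotopy methods for fixed points and games are PSPACE-complete. Their paths may reverse direction and carry no global optimality. Exponentially complicated regularization paths are known for certain convex problems \cite{GJM,MY}, whose endpoints are easy to compute. On the analytic side, A.~Enciso, M.\'A.~Garc\'\i a-Ferrero and D.~Peralta-Salas \cite{EGP} showed that \emph{local} extrema of solutions of parabolic equations can approximately follow prescribed curves. Their solutions are not restricted to polynomials of fixed degree.

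The main difficulty here is global. It is not enough to make one branch perform a computation. At each of exponentially many stages, that branch must lie below all the others. We achieve this with a reversible tournament in which every stored value is the unique solution of a known subproblem. The recursion that erases intermediate values is C.H.~Bennett's \cite{Ben}. Introducing new variables for squares goes back at least to N.Z.~Shor \cite{Shor}.

Table \ref{tab} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|c}
\hline
Notation & Meaning & Index\\ \hline
$P(z,t)$, $z(t)$ & heat evolution and its trajectory & \eqref{eq:heat}, \eqref{eq:YP}\\
regular, exact & properties of the trajectory & Definition \ref{def:exact}\\
moderate & at most $2^{L^{O(1)}}$ for input length $L$ & Section \ref{sec:wells}\\
well, dominant, track & quantitative minimizers & Definition \ref{def:well}\\
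$D$ & the box $[-2,2]^n$ & Section \ref{sec:univ}\\
$R_q$ & polynomial rounding & Lemma \ref{lem:round}\\ \hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

\section{Heat evolution and convexification of diagonal quartics}

\subsection{Heat evolution of $P(z)$}

The convolution of \eqref{eq:P} with the Gaussian of covariance $tI$ is
\begin{equation}\label{eq:heat}
P(z,t)=P(z)+6t|z|^2+t\operatorname{tr}A+3\nu t^2 .
\end{equation}
Its Hessian is $12\operatorname{diag}(z_i^2)+2A+12tI$. For large $t$ it is therefore strongly convex and has a single critical point $z(t)$. The backward method continues this point towards $t=0$ by Yuille-Poggio's equation
\begin{equation}\label{eq:YP}
\frac{dz}{dt}=-\tfrac12\,[\nabla^2P(z,t)]^{-1}\nabla\Delta P(z,t)=-12\,[\nabla^2P(z,t)]^{-1}z .
\end{equation}

\begin{definition}\label{def:exact}
The quartic $P$ is \emph{regular} if this trajectory extends to all $t\ge0$ with $\nabla^2P(z(t),t)\succeq2I$. It is \emph{exact} if for every $t\ge0$ there is a point $z(t)$ such that
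\begin{equation}\label{eq:exact}
P(z,t)\ \ge\ P(z(t),t)+|z-z(t)|^2\qquad\text{for all }z\in\R^\nu .
\end{equation}
\end{definition}

An exact quartic is regular. Indeed, its unique minimizer is continuous in $t$, and \eqref{eq:exact} gives the Hessian bound. By the implicit function theorem $z(t)$ is analytic and solves \eqref{eq:YP}. Thus the backward method reaches the global minimizer of every exact quartic.

The constants in the definition are a normalization. The polynomial $\lambda^4P(z/\lambda)$ is again of the form \eqref{eq:P}, with data $\lambda^2A$ and $\lambda^3b$. Its trajectory is $\lambda z(t/\lambda^2)$, and its Hessian and growth constants are $\lambda^2$ times those of $P$.

\subsection{Following the trajectory}

We use the ellipsoid method \cite{GLS} in the following form. Suppose a convex function on a ball can be evaluated to any accuracy in polynomial time. Then it can be minimized in time polynomial in the input length and the number of required digits. Under strong convexity this also locates the minimizer.

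\begin{proposition}\label{prop:follow}
Let $P$ be regular, with integer data $A,b$ bounded entrywise by $C\ge1$. Then $z(0)$ can be computed within $2^{-k}$ in time polynomial in $\nu,C,k$ and in space polynomial in $\nu,\log C,k$.
\end{proposition}

\begin{proof}
From $z\cdot\nabla P(z,t)=0$ we get $4|z|^4/\nu\le2\nu C|z|^2+\sqrt\nu\,C|z|$. Hence all critical points satisfy $|z|\le Z:=\nu C$, and \eqref{eq:YP} gives $|z'(t)|\le6Z$. With $\rho=1/(36Z)$, the Hessian is at least $I$ on the ball $B(z(t),\rho)$.

Start at $t=Z$, where $P(\cdot,t)$ is strongly convex, and decrease $t$ in steps of $\rho/(48Z)$. At each step, locate within $\rho/8$ the minimizer over the ball of radius $\rho/2$ about the previous point. This ball contains $z(t)$ and lies in $B(z(t),\rho)$. There are $O(Z^3)$ steps, and only the current point is stored. The last step is carried out to accuracy $2^{-k}$.
\end{proof}

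\section{Global minimizer and universality of trajectories}

\subsection{Circuits and wells}\label{sec:wells}

Let $L$ be the bit length of the input. A quantity is \emph{moderate} if its absolute value is at most $2^{L^{O(1)}}$, with an exponent independent of the input. Our constructions choose a fixed number of parameters, one after another. Large parameters are moderate powers of $4$, and small parameters are their reciprocals. The constant in an estimate such as $O(1/M)$ is moderate and depends only on choices made before $M$. All the numbers constructed therefore have polynomial bit length. The $C^2$ norm is the largest of the suprema of $|G|$, $|\nabla G|$ and $\|\nabla^2G\|$.

A \emph{circuit} is a list of gates $w_j=u_j^2$, $1\le j\le m$, where $u_j$ is a rational affine function of the inputs and of $w_1,\dots,w_{j-1}$. Its output $o$ is a rational affine function of the inputs and the gates. Products are available because $4ab=(a+b)^2-(a-b)^2$.

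\begin{lemma}\label{lem:circuit}
Suppose the gates of a circuit of polynomial size are moderate on a set $X$ of inputs. Replace them by $w_j=u_j^2+e_j$. Then all $w_j$, and their derivatives of order at most three in the inputs and in $e$, are moderate on a neighbourhood of $X\times\{0\}$ whose radius has moderate reciprocal.
\end{lemma}

\begin{proof}
Let $B$ bound the gates on $X$. Wherever all $|w_j|\le B+1$ and $|e_j|\le1$, induction on $j$ bounds the derivatives of $w_j$ of order $a\in\{1,2,3\}$ by $C^{aj}$, with $C$ moderate. The number $C^{3m}$ is moderate. The bound for $a=1$ keeps all $|w_j|$ below $B+1$ along every sufficiently short segment starting in $X\times\{0\}$.
\end{proof}

In particular, such a circuit can be evaluated to any accuracy in polynomial time by rounding each gate.

\begin{definition}\label{def:well}
Let $0<\kappa\le\frac14$. A point $y^*$ is a \emph{$\kappa$-well} of $G$ if $\nabla G(y^*)=0$ and $\nabla^2G\succeq2\kappa I$ on the closed ball $B(y^*,\kappa)$. It is \emph{dominant} on a set $X$ if also
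\[
G(y)\ge G(y^*)+\kappa\min\{|y-y^*|,\kappa\}^2\qquad(y\in X).
\]
When $X$ is not named, it is the whole domain of $G$. A \emph{well} is a $\kappa$-well with $1/\kappa$ moderate. A \emph{track} of a family of functions is a continuous curve of wells with a common $\kappa$.
\end{definition}

These properties persist when $\kappa$ is decreased. They also pass from the point $y^*$ of $G(y)$ to the point $(y^*,0)$ of $G(y)+|d|^2$.

\begin{lemma}[Stability]\label{lem:stab}
Let $y^*$ be a $\kappa$-well of $G$. Suppose $\widetilde G-G$ has $C^2$ norm at most $\eta\le\kappa^3/100$ on $B(y^*,\kappa)$.
\begin{enumerate}
\item[(i)] $\widetilde G$ has exactly one critical point $\widetilde y$ in this ball. It is a $\kappa/4$-well, and $|\widetilde y-y^*|\le\eta/\kappa$.
\item[(ii)] Suppose also that $y^*$ is dominant on $X$, and that every $y$ with $\widetilde G(y)<G(y^*)+\frac12$ lies in $X$ and satisfies $\widetilde G(y)\ge G(y)-\eta$. Then $\widetilde y$ is dominant.
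\end{enumerate}
\end{lemma}

\begin{proof}
On the ball $\nabla^2\widetilde G\succeq\kappa I$. The minimizer $\widetilde y$ of $\widetilde G$ over the ball satisfies
\[
\kappa|\widetilde y-y^*|^2\le\bigl(\nabla\widetilde G(\widetilde y)-\nabla\widetilde G(y^*)\bigr)\cdot(\widetilde y-y^*)\le\eta|\widetilde y-y^*| .
\]
So it is interior, and (i) follows. For (ii), strong convexity gives the required growth inside the ball. Outside it,
$\widetilde G\ge G(y^*)+\kappa^3-\eta\ge\widetilde G(\widetilde y)+\kappa^3-2\eta$.
\end{proof}

By the uniqueness in (i), the lemma turns tracks into tracks for continuous families. It is also effective. If $\widehat y$ is within $\kappa/4$ of $y^*$, then $\widetilde y$ minimizes the strongly convex function $\widetilde G$ on $B(\widehat y,\kappa/2)$, and the ellipsoid method applies.

\begin{lemma}[Change of coordinates]\label{lem:coord}
Let $G$ be a polynomial of degree at most four with moderate coefficients. Let $\Psi$ be a diffeomorphism of the whole space, and let $\xi^*$ be a well of $G\circ\Psi$. Suppose that $y^*=\Psi(\xi^*)$ is moderate, and that $D\Psi$ is moderate on a ball about $\xi^*$ whose radius has moderate reciprocal. Then $y^*$ is a well of $G$. It is dominant if $\xi^*$ is.
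\end{lemma}

\begin{proof}
At the critical point, $\nabla^2(G\circ\Psi)=D\Psi^T\,\nabla^2G\,D\Psi$. Thus $\nabla^2G(y^*)\succeq2\kappa\|D\Psi\|^{-2}I$, and the moderate third derivatives of $G$ extend half of this bound to a small ball. Near $\xi^*$ we have $|\Psi(\xi)-y^*|\le C|\xi-\xi^*|$ with $C$ moderate. Away from $\xi^*$, dominance gives a fixed gap in value. These two facts give dominance of $y^*$ with a smaller $\kappa$.
\end{proof}

\subsection{The universality theorem}\label{sec:univ}

Put $D=[-2,2]^n$. An \emph{admissible homotopy} consists of a circuit with $m$ gates computing $f(x,r)$, rational numbers $B$ and $\kappa$, and a rational point $x_0$, such that:
\begin{itemize}
\item all gates are bounded by $B$ on $D\times[0,1]$;
\item there is a continuous curve $x:[0,1]\to[-1,1]^n$ such that $x(r)$ is a $\kappa$-well of $f(\cdot,r)$ for every $r$, and $|x(0)-x_0|\le\kappa/4$.
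\end{itemize}
The degree of $f$ may be exponential in $m$.

\begin{theorem}[Universality]\label{thm:univ}
From an admissible homotopy and a rational $\varepsilon>0$, of total length $L$, one can compute in polynomial time a diagonal quartic $P$ with integer data in $O(m+n\log L)$ variables, a number $\sigma>0$, and an affine map $\pi$ into $\R^n$ with $\|D\pi\|\le\varepsilon$, with the following properties.
\begin{enumerate}
\item[(a)] $P$ is regular, and
$\bigl|\pi(z(t))-x\bigl(\tfrac1{1+\sigma t}\bigr)\bigr|\le\varepsilon$ for all $t\ge0$.
\item[(b)] If $x(r)$ is dominant on $D$ for every $r\in[0,1]$, then $P$ is exact.
\item[(c)] Suppose $f(\cdot,1)$ has a $\kappa$-well $x^*\in[-1,1]^n$ that is dominant on $D$. Then there is $z^*$ with $|\pi(z^*)-x^*|\le\varepsilon$ and $P(z)\ge P(z^*)+|z-z^*|^2$ for all $z$. Moreover, $z(0)=z^*$ if and only if $x(1)=x^*$. Given a point within $\kappa/4$ of $x^*$, one can approximate $z^*$ in polynomial time.
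\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is much smaller than $\kappa$, and it suffices to obtain errors bounded by a fixed multiple of $\varepsilon$. The constant $\kappa$ is decreased between steps and keeps its name. The point $x^*$ is carried along as a second track, defined only at the parameter value corresponding to $r=1$. The parameters are chosen in the order
\[
k,\ M,\ \rho,\ y_0,\ \Lambda,\ T,\ K,\ \delta,\ \Theta,\ \mu,\ \lambda .
\]

\medskip\noindent\emph{Step 1: reduction to degree four.}
Add a moderate constant so that $f\ge1$ on $D\times[0,1]$. Then $f^2$ has the given wells, with the same dominance. Let $C_0$ be a moderate upper bound for $f^2+1$ on this set.

For each $i\le n$ append the gates $g_{i,1}=(2x_i/3)^2$ and $g_{i,j+1}=g_{i,j}^2$ for $j<k$. They serve to confine $x$ to $D$. Suppose $|x_i|>2$ and these equations hold with errors at most $\frac14$. Then $g_{i,1}\ge\frac32$ and $g_{i,j+1}\ge g_{i,j}^2-\frac14\ge g_{i,j}^{3/2}$. We can therefore choose $k=O(\log L)$ so that $g_{i,k}^2>C_0$ in this situation. We also take $k$ large enough that $\sum_i(2x_i/3)^{2^{k+1}}$ is as small in $C^2$ on $[-\frac54,\frac54]^n$ as Lemma \ref{lem:stab} and the accuracy $\varepsilon$ require. Since $2^k$ is polynomial, all $m'=m+nk$ gates are moderate on $D\times[0,1]$.

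Now treat all gate values $w\in\R^{m'}$ as free variables. Put $y=(x,w)$ and
\begin{equation}\label{eq:F}
F(y,r)=M^2\sum_{j=1}^{m'}(w_j-u_j^2)^2+o^2+\sum_{i=1}^ng_{i,k}^2+\frac{|y|^2}{M}.
\end{equation}
For fixed $r$, the quantities $x$ and $d_j=M(w_j-u_j^2)$ are global coordinates, because the system is triangular. By Lemma \ref{lem:circuit},
\[
F=f(x,r)^2+|d|^2+\sum_i(2x_i/3)^{2^{k+1}}+O(1/M)
\]
in $C^2$ on the set $\{x\in D,\ |d|^2\le C_0\}$.

This set contains $\{F\le C_0\}$. Indeed, $F\le C_0$ gives $|d|^2\le C_0$. All gate errors are then at most $\frac14$, and so $x\in D$. Apply Lemma \ref{lem:stab} with $G=f^2+|d|^2$, and then Lemma \ref{lem:coord}. We obtain a track $y(r)$ of $F(\cdot,r)$ whose $x$-part is within $\varepsilon$ of $x(r)$. It is dominant on the whole space whenever $x(r)$ is dominant on $D$. Its speed is moderate, by implicit differentiation, and $y(0)$ can be computed to any accuracy.

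Choose $\rho\le\min\{\kappa,\varepsilon\}/2$ so that $\nabla^2_{yy}F\succeq\kappa I$ for $|y-y(0)|\le2\rho$ and $|r|\le\rho$. Put $\gamma=\kappa\rho^2/100$. Move the origin of the $y$-space to a rational approximation $y_0$ of $y(0)$, chosen so that in the new coordinates
\begin{equation}\label{eq:centre}
|y(0)|\le\rho/10,\qquad F(0,0)\le F(y(0),0)+\gamma,\qquad F(y,r)\ge|y+y_0|^2/M .
\end{equation}
The last inequality holds everywhere, by \eqref{eq:F}. Finally,
\begin{equation}\label{eq:form}
F=\sum_{j=1}^{m'}(\alpha_j-\beta_j^2)^2+(\text{a polynomial of degree at most }2),
\end{equation}
with rational \emph{linear} forms $\alpha_j,\beta_j$ in $(y,r)$. To see this, start from the affine forms $Mw_j$ and $\sqrt M u_j$. The constant term of $\beta_j$ can be absorbed into $\alpha_j$. Removing the constant term of $\alpha_j$ then changes only terms of degree at most two.

\medskip\noindent\emph{Step 2: fourth powers of affine forms.}
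Introduce one more variable $v$. Put $\xi=(y,r,v)$, $\alpha_0=v$ and $\beta_0=Kr$. With $c=1/(6\delta)$, let $\ell(\xi)$ be the vector that lists all the numbers $\delta\xi_i$, followed by
\begin{equation}\label{eq:forms}
c-\delta\alpha_j+\beta_j,\qquad c-\delta\alpha_j-\beta_j,\qquad 2c+\delta\alpha_j\qquad(0\le j\le m').
\end{equation}
Expanding shows that the squares of these three forms sum to
\begin{equation}\label{eq:squares}
6c^2+2\beta_j^2+3\delta^2\alpha_j^2 .
\end{equation}
Up to terms of degree at most two, their fourth powers sum to
\[
2(\alpha_j-\beta_j^2)^2+12\delta^2\alpha_j^2\beta_j^2+3\delta^4\alpha_j^4 .
\]
Define
\begin{align*}
E&=\sum_{j\ge0}\bigl(6\delta^2\alpha_j^2\beta_j^2+\tfrac32\delta^4\alpha_j^4\bigr)+\tfrac12\delta^4\sum_i\xi_i^4,\\
H&=F(y,r)+\Lambda(r-1)^2+(v-K^2r^2)^2+E,\\
V&=r^2+\frac1{K^2}\sum_{j\ge1}\beta_j^2+\frac{\delta^2}{2K^2}\Bigl(3\sum_{j\ge0}\alpha_j^2+|\xi|^2\Bigr).
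\end{align*}
By \eqref{eq:form} and the two expansions, there is a polynomial $Q$ of degree at most two with
\begin{equation}\label{eq:HV}
2H=\sum_i\ell_i^4+Q,\qquad |\ell(\xi)|^2=|\ell(0)|^2+2K^2V .
\end{equation}
In the next two steps we find a track of $J_\tau=H+\Lambda\tau V$ for $\tau\ge0$. Write $d_0=v-K^2r^2$ and $r_\tau=1/(1+\tau)$.

\medskip\noindent\emph{Step 3: the range $0\le\tau\le T$.}
Use the coordinates $(y,s,d_0)$, where $s=\sqrt{\Lambda(1+\tau)}\,(r-r_\tau)$. Completing the square gives
\begin{align*}
J_\tau-\frac{\Lambda\tau}{1+\tau}
={}&\bigl[F(y,r_\tau)+s^2+d_0^2\bigr]+\bigl[F(y,r)-F(y,r_\tau)\bigr]\\
&+\bigl[E+\Lambda\tau(V-r^2)\bigr].
\end{align*}
The third bracket is nonnegative. By \eqref{eq:centre}, the sublevel set in Lemma \ref{lem:stab}(ii) therefore lies in a moderate ball that does not depend on $\Lambda,T,K,\delta$. On such a ball the second bracket is $O(\Lambda^{-1/2})$ in $C^2$, uniformly in $\tau$. The third is $O(K^{-2})+O(\delta^2)$ in $C^2$ for $\tau\le T$.

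Apply Lemma \ref{lem:stab} with the first bracket as $G$. It gives a track of $J_\tau$ on $[0,T]$ within $\rho/10$ of $(y(r_\tau),0,0)$. This track is dominant whenever $y(r_\tau)$ is.

\medskip\noindent\emph{Step 4: the range $\tau\ge T$.}
Use the coordinates $\zeta=(y,r,d_0)$, and let $U=\{|\zeta|\le\rho\}$. On $U$ we have $\nabla^2_{yy}F\succeq\kappa I$, and the other second derivatives of $F$ are moderate. Hence $\nabla^2H\succeq\frac\kappa4I$ on $U$ when $\Lambda$ is large and $\delta$ is small.

The function $V$ is convex on $U$ in these coordinates. It is a positive semidefinite quadratic form in $(y,r)$ plus $r^2+2\delta^2v^2/K^2$, where $v=d_0+K^2r^2$. The Hessian of the latter part is at least $(2-8\delta^2|v|)\,e_re_r^T\succeq0$, with $e_r$ the unit vector of the $r$-axis. Thus $\nabla^2J_\tau\succeq\frac\kappa4I$ on $U$ for all $\tau\ge0$.

We claim that
\begin{equation}\label{eq:tail}
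J_T(\zeta)\ge H(0)+\gamma\qquad\text{for }\rho/2\le|\zeta|\le\rho,
\end{equation}
and for all $|\zeta|\ge\rho/2$ if $y(0)$ is dominant. Since $H(0)=F(0,0)+\Lambda$,
\[
J_T-H(0)\ge F(y,r)-F(0,0)-2\Lambda r+\Lambda(1+T)r^2+d_0^2 .
\]
We may suppose that the left side is at most $1$. Then \eqref{eq:centre} shows that $r=O(T^{-1/2})$ and that $y$ has a moderate bound independent of $T$. Consequently
\[
J_T-H(0)\ge F(y,0)-F(y(0),0)+d_0^2-\gamma-O(T^{-1/2}).
\]
For large $T$ we have $|r|\le\rho/10$, and so $|(y-y(0),d_0)|\ge3\rho/10$. The first three terms on the right then sum to at least $9\gamma$. This uses the well property of $y(0)$ when $\zeta\in U$, and its dominance otherwise. The claim follows.

For $\tau\ge T$ we have $J_\tau\ge J_T$ and $J_\tau(0)=H(0)$. By \eqref{eq:tail}, the minimizer of $J_\tau$ on $U$ lies in $\{|\zeta|<\rho/2\}$. It is therefore a well, and it is dominant if $y(0)$ is.

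Take $T$ so large that also $|y(r_\tau)|+r_\tau\le\rho/2$ for $\tau\ge T$. Then the track of Step 3 lies in $U$ at $\tau=T$, where $J_T$ has only one critical point. So the two tracks join. By Lemma \ref{lem:coord}, we obtain a track $\xi(\tau)$ of $J_\tau$ in the original coordinates, on every interval $[0,T']$ with $T'$ moderate. Its $y$-part is within $\rho$ of $y(r_\tau)$.

\medskip\noindent\emph{Step 5: making the forms independent variables.}
Write $\ell(\xi)=(\delta\xi,\ell''(\xi))$, where $\ell''$ lists the forms \eqref{eq:forms}. For $z=(z',z'')$ put $\xi=z'/\delta$ and
\[
P_0(z)=\sum_iz_i^4+Q(\xi)+\mu^2|z''-\ell''(\xi)|^2 .
\]
Up to a constant this is a diagonal quartic, in $n+4m'+5$ variables. Put $P_\theta=P_0+\theta|z|^2$. Choose $\Theta$, independently of $\mu$, so that $\nabla^2P_\theta\succeq2I$ everywhere for $\theta\ge\Theta$. This is possible because $Q$ is the only term that may be nonconvex. We also require $\Theta K^2/\Lambda\ge T$.

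Let $\theta\ge\Theta$ and $a=\mu^2/(\mu^2+\theta)$. By \eqref{eq:squares},
\[
\mu^2|z''-\ell''(\xi)|^2+\theta|z''|^2\ \ge\ a\theta|\ell''(\xi)|^2\ \ge\ a\theta|\ell''(0)|^2,
\]
with equality at the point $(0,a\ell''(0))$. The function $\sum z_i^4+Q(z'/\delta)$ has a moderate value at this point and a moderate global lower bound. Comparing the minimizer of $P_\theta$ with this point gives $\theta\delta^2|\xi|^2\le C$, with $C$ moderate and independent of $\theta$ and $\mu$. After increasing $\Theta$, the minimizer has $|\xi|\le\rho$ for all $\theta\ge\Theta$. Its $y$-part is then within $2\rho$ of $y(r_\tau)$, where $\tau=\theta K^2/\Lambda$.

For $0\le\theta\le\Theta$, use the coordinates $\xi$ and $e=\mu(z''-\ell''(\xi))$. By \eqref{eq:HV},
\[
P_\theta=2J_\tau(\xi)+|e|^2+\theta|\ell(0)|^2+O(1/\mu)
\]
in $C^2$ on moderate balls. The relevant sublevel sets lie in such a ball, independent of $\mu$, because
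\begin{equation}\label{eq:coercive}
P_\theta\ge\sum_iz_i^4-C(1+|z|^2)+|e|^2 .
\end{equation}
Lemmas \ref{lem:stab} and \ref{lem:coord} give a track of $P_\theta$ on $[0,\Theta]$. Its $\xi$-part is within $\varepsilon$ of $\xi(\tau)$, and it is dominant whenever $\xi(\tau)$ is. At $\theta=\Theta$ it is the only critical point. By \eqref{eq:heat}, it is therefore the backward heat trajectory of $P_0$, with $\theta=6t$.

\medskip\noindent\emph{Step 6: normalization.}
Let $\bar z$ be a dominant well of $P_\theta$ with $\theta\le\Theta$. By \eqref{eq:coercive} there is a moderate $Z\ge1$ such that $P_\theta(z)-P_\theta(\bar z)\ge|z-\bar z|^2$ for $|z-\bar z|\ge Z$. Together with dominance, this gives
\[
P_\theta(z)-P_\theta(\bar z)\ge\kappa^3Z^{-2}|z-\bar z|^2\qquad\text{for all }z .
\]
For $\theta\ge\Theta$, quadratic growth follows from strong convexity.

Let $\lambda$ be a large even multiple of all denominators in $P_0$. Define $P(z)=\lambda^4P_0(z/\lambda)$ and drop the constant term. Then $P$ has integer data, its Hessian along the trajectory is at least $2I$, and all the growth constants are at least $1$. Set $\sigma=6K^2/(\Lambda\lambda^2)$. Let $\pi(z)$ be the $x$-part of $z'/(\lambda\delta)$, translated back by the $x$-part of $y_0$. For large $\lambda$ we have $\|D\pi\|\le\varepsilon$. This proves (a) and (b).

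For (c), let $z^*$ be the well obtained from $x^*$ in Steps 1, 3, 5 and 6. It is dominant, and each step is effective. If $x^*=x(1)$, the uniqueness in Lemma \ref{lem:stab} gives $z^*=z(0)$. Otherwise $|x^*-x(1)|$ exceeds the original $\kappa$, and so $\pi(z^*)\ne\pi(z(0))$.
\end{proof}

\section{Case study of exact quartics}

To apply Theorem \ref{thm:univ}(b) to an optimization problem, we need a homotopy whose global minimizer travels continuously from a known point to the unknown optimum. Scanning the candidates and keeping the best one so far does not provide this directly, since overwriting the previous best cannot be undone. We use a tournament in which every move can be undone.

\subsection{A reversible tournament}\label{sec:tour}

Consider the complete binary tree of depth $h$. Its nodes are the binary strings $\omega$ of length at most $h$. Each node has a \emph{value}, which is a bit string of a fixed length. The value of a leaf is computable in polynomial time. The value of an inner node $\omega$ is computable in polynomial time from $\omega$ and the values of $\omega0$ and $\omega1$.

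We use $2h+1$ registers: one for the root, and one for each pair (depth, last bit). Each node uses the register determined by its depth and last bit. A free register contains zeros, and initially all registers are free. A \emph{move at $\omega$} writes the value of $\omega$ into its register if the register is free, and frees the register otherwise. Following \cite{Ben}, define
\[
\mathrm{Toggle}(\omega):\quad \mathrm{Toggle}(\omega0),\ \mathrm{Toggle}(\omega1),\ \text{move at }\omega,\ \mathrm{Toggle}(\omega1),\ \mathrm{Toggle}(\omega0).
\]
At a leaf the procedure consists of the move alone.

By induction, each call begins and ends with all deeper registers free. During a move at an inner node, the values of both children are in their registers. A call of height $i$ makes $(4^{i+1}-1)/3$ moves. Run the procedure at the root, and let $v_0=0,v_1,\dots,v_N\in\{0,1\}^n$ be the successive contents of the registers. In $v_N$ the root register holds the value of the root, and all other registers are zero.

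Given $k$, we can descend the recursion in polynomial time. This finds the node of the move $v_k\to v_{k+1}$, whether the move writes or frees, and which nodes occupy the other registers. No values are needed for this.

We divide the run into \emph{stages} $j=0,\dots,2N$. Stage $j$ has a \emph{target} $a_j\in\{0,1\}^n$ and a set $I_j$ of \emph{held} coordinates. For $k<N$, put $a_{2k}=v_k$ and $a_{2k+1}=v_{k+1}$, and let $I_{2k}=I_{2k+1}$ consist of all coordinates outside the register of that move. At the last stage, $a_{2N}=v_N$ and all coordinates are held.

Let $U_j(v)$ copy the held coordinates of $v$ and fill the remaining register, if there is one, as the stage requires. It is filled with zeros, with the value of a leaf, or with the value computed from the children's registers in $v$. Then $U_j(v)$ is computable in polynomial time from $(j,v)$, depends only on the held coordinates of $v$, and satisfies $U_j(a_j)=a_j$.

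A \emph{score} is a nonnegative integer $\Phi_j(v)$, computable in polynomial time from $(j,v)$, which depends only on the held coordinates and satisfies $\Phi_{2k}=\Phi_{2k+1}$. It \emph{selects} a vector $a$ at stage $j$ if $\Phi_j(v)>\Phi_j(a)$ whenever $v$ and $a$ differ on $I_j$.

\subsection{The associated homotopy}

Write $\bar x=x+(\frac12,\dots,\frac12)$, so that bits are represented by $x_i=\pm\frac12$.

\begin{lemma}\label{lem:walk}
From a tournament, a score and $0<\varepsilon\le\frac1{100}$, one can construct in polynomial time an admissible homotopy with $\kappa=\frac1{16}$ and $|\bar x(1)-v_N|\le\varepsilon$, with the following properties.
\begin{enumerate}
\item[(i)] If the score selects $a_j$ at every stage $j$, then $x(r)$ is dominant on $D$ for all $r$.
\item[(ii)] If the score selects $v^*$ at the last stage, then $f(\cdot,1)$ has a $\kappa$-well $x^*$, dominant on $D$, with $|\bar x^*-v^*|\le\varepsilon$. Moreover, $x(1)=x^*$ if and only if $v_N=v^*$.
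\end{enumerate}
\end{lemma}

\begin{proof}
Take Boolean circuits for $U_j(v)$ and for the binary digits of $\Phi_j(v)$. Their inputs are $v$ and the digits of $j$, and they begin by multiplying each $v_i$ by the bit $[i\in I_j]$. Replace NOT by $1-a$ and AND by $ab$. For inputs in $[0,1]$, all wires stay in $[0,1]$. For integer $j$, the resulting polynomials $U_j$ and $\Phi_j$ still depend only on the held coordinates. Their derivatives of order at most three on the unit cube are moderate, by Lemma \ref{lem:circuit}.

Let $R=R_q$ be the rounding polynomial of Lemma \ref{lem:round}, applied coordinatewise. Define on $D$
\begin{equation}\label{eq:fj}
f_j(x)=|\bar x-U_j(R(x))|^2+(n+1)\Phi_j(R(x))+W\sum_{i\in I_j}R(x_i)\bigl(1-R(x_i)\bigr).
\end{equation}
We choose a small $\eta$, then a large $W$, and then $q$.

For $0\le\lambda\le1$ put $g=(1-\lambda)f_j+\lambda f_{j+1}$ and $a=(1-\lambda)a_j+\lambda a_{j+1}$, and let
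\[
g_*=\lambda(1-\lambda)|a_j-a_{j+1}|^2+(n+1)\bigl[(1-\lambda)\Phi_j(a_j)+\lambda\Phi_{j+1}(a_{j+1})\bigr].
\]
The vector $a$ agrees with $a_j$ on $I_j$ and with $a_{j+1}$ on $I_{j+1}$. On the ball $|\bar x-a|\le\frac14$, every held coordinate is therefore rounded correctly, with $C^2$ error at most $2^{-q}$. For large $q$,
\begin{equation}\label{eq:local}
\bigl\|g-g_*-|\bar x-a|^2\bigr\|_{C^2}\le\eta\qquad\text{on this ball.}
\end{equation}

Under the hypothesis of (i), we claim that also
\begin{equation}\label{eq:global}
g(x)\ge g_*+\min\{|\bar x-a|^2,1\}-\eta\qquad(x\in D).
\end{equation}
First let $j$ be even, so that both stages have the same held set and the same score. All terms of \eqref{eq:fj} are nonnegative. We may thus assume that the last term is at most $g_*+1$. Then each $R(x_i)$ with $i\in I_j$ is within $O(1/W)$ of a bit $v_i$. Replacing these numbers by the bits changes the first two terms by $O(1/W)$, with a constant independent of $q$. We take $W$ so large that this change is at most $\eta$.

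If $v=a$ on $I_j$, the first two terms of $g$ now equal $g_*+|\bar x-a|^2$. Otherwise the score term alone is at least $(n+1)(\Phi_j(a_j)+1)\ge g_*+1$. This proves \eqref{eq:global} for even $j$. The same argument proves it for each single function $f_j$. For odd $j$ the two targets coincide, and \eqref{eq:global} follows by averaging the inequalities for $f_j$ and $f_{j+1}$.

Lemma \ref{lem:interp} gives one circuit $f(x,r)$ that stays within $\eta$ in $C^2(D)$ of these functions $g$. As $r$ runs from $0$ to $1$, the point $a$ runs continuously through the polygon $a_0,\dots,a_{2N}$. Apply Lemma \ref{lem:stab} with $G=g_*+|\bar x-a|^2$, $\kappa=\frac14$ and error $2\eta$. By \eqref{eq:local} we get a track of $\frac1{16}$-wells with $|\bar x(r)-a|\le\varepsilon$. Its start is within $\varepsilon$ of $x_0=(-\frac12,\dots,-\frac12)$. Inequality \eqref{eq:global} gives (i).

At the last stage $U_{2N}$ is the identity. The arguments for \eqref{eq:local} and \eqref{eq:global} therefore apply to $f_{2N}$ with $a=v^*$. This gives (ii).
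\end{proof}

\subsection{Exact lifts}

\begin{theorem}\label{thm:lift}
Let $c:\{0,1\}^h\to\mathbb N$ be given by a Boolean circuit, and let $\varepsilon>0$ be rational. One can compute in polynomial time an exact diagonal quartic $P$ with integer data, and an affine map $\pi$ with $\|D\pi\|\le\varepsilon$, such that $\pi(z(0))$ is within $\varepsilon$ of a minimizer of $c$.
\end{theorem}

\begin{proof}
Replace $c(\omega)$ by $2^hc(\omega)$ plus the integer with binary digits $\omega$. This makes $c$ injective, and its minimizer is a minimizer of the original cost. Let the value of a node be the cheapest leaf below it. Thus the value of an inner node is the cheaper of its children's values.

Define $\Phi_j(v)$ as a sum over the held registers.
\begin{itemize}
\item A free register contributes $0$ if it contains zeros, and $1$ otherwise.
\item A register occupied by $\omega$, with content $u$, contributes $c(u)$ if $\omega$ is a prefix of $u$. Otherwise it contributes a fixed number exceeding all costs.
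\end{itemize}
The occupying nodes are computable from $j$, so this is a score. Each summand is minimized only by the correct content of its register. Hence the score selects $a_j$ at every stage, although it is computed without knowing $a_j$.

Apply Lemma \ref{lem:walk}(i) and Theorem \ref{thm:univ}(a),(b), each with accuracy $\min\{\varepsilon/2,1/100\}$. Then read the root register of $\bar x$.
\end{proof}

We can now state our main result for polynomials.

\begin{theorem}\label{thm:poly}
Let $p$ be a rational polynomial in $d$ variables, given by its monomials, and let $\varepsilon>0$ be rational. In time polynomial in the degree of $p$ and the bit lengths of $p$ and $\varepsilon$, one can compute an exact diagonal quartic $P$ with integer data, and an affine map $\pi$, such that the endpoint of Yuille-Poggio's trajectory satisfies
\[
\pi(z(0))\in[-1,1]^d,\qquad p\bigl(\pi(z(0))\bigr)\le\min_{[-1,1]^d}p+\varepsilon .
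\]
\end{theorem}

\begin{proof}
The Lipschitz constant of $p$ on the box is moderate. Divide the box into $2^{dk}$ equal cubes, with $k$ polynomial, so that $p$ varies by at most $\varepsilon/2$ on each cube. The centre of a cube is an affine function of its $dk$ binary digits. The values of $p$ at the centres have a common denominator of polynomial length. After clearing it and adding a constant, they form a cost $c$ as in Theorem \ref{thm:lift}. Choose the accuracy in that theorem so that the resulting point lies in a cube whose centre has the least value.
\end{proof}

\begin{remark}
For a monic univariate polynomial of even degree, Cauchy's bound for the roots of $p'$ gives an interval containing all minimizers. Theorem \ref{thm:poly} thus covers the sextic counterexamples of \cite{Wang}, whose minimizers lie outside the escape zone.
\end{remark}

\begin{theorem}\label{thm:np}
Given a diagonal quartic with integer data in binary, promised to be exact, it is NP-hard to find a rational point $z$ with $P(z)\le\min P+1$.
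\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:lift} with $\varepsilon=\frac18$ to the number of clauses of a Boolean formula that an assignment violates. By \eqref{eq:exact}, the point $z$ is within $1$ of $z(0)$. So $\pi(z)$ is within $\frac14$ of an optimal assignment. Rounding it decides satisfiability.
\end{proof}

\begin{remark}
By Proposition \ref{prop:follow}, the backward method minimizes exact quartics in pseudo-polynomial time. Theorem \ref{thm:np} shows that no method achieves polynomial time unless $\mathsf P=\mathsf{NP}$. Under the same assumption $\mathsf P\ne\mathsf{NP}$, the coefficients in Theorem \ref{thm:lift} cannot be polynomially bounded.
\end{remark}

\section{Case study of regular quartics}

\subsection{The escape criterion}

The escape zone of \cite{Wang} records whether the global minimizer is joined to the convex regime by a trajectory. In several variables this question has the following complexity.

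\begin{theorem}\label{thm:pspace}
Consider diagonal quartics with integer data in binary, promised to be regular and to have a point $z^*$ with $P(z)\ge P(z^*)+|z-z^*|^2$ for all $z$. Deciding whether $z(0)=z^*$ is PSPACE-complete. It remains so when a point within distance $1$ of $z^*$ is part of the input.
\end{theorem}

\begin{proof}
Take $Z$ and $\rho$ from the proof of Proposition \ref{prop:follow}. The point $z(0)$ is the only critical point in $B(z(0),\rho)$. So either $z(0)=z^*$, or $P(z(0))\ge\min P+\rho^2$. In polynomial space we can approximate $P(z(0))$ by that proposition, and $\min P$ by searching a fine grid in $B(0,Z)$. This proves membership.

Deciding the truth of a quantified Boolean formula is PSPACE-complete \cite{SM}. Such a formula defines a tournament with one-bit values. A leaf evaluates the quantifier-free part, and an inner node takes the AND or the OR of its children according to its quantifier.

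Let $v^*$ have $1$ in the root register and $0$ elsewhere. Put $\Phi_j=0$ for $j<2N$ and $\Phi_{2N}(v)=[v\ne v^*]$. The formula is true exactly when $v_N=v^*$. By Lemma \ref{lem:walk}(ii) and Theorem \ref{thm:univ}(a),(c), we obtain a quartic satisfying the promise, for which this is equivalent to $z(0)=z^*$. Since $v^*$ is known, Theorem \ref{thm:univ}(c) also supplies the approximation of $z^*$.
\end{proof}

\subsection{Oscillation of the trajectory}

The last result needs no assumption from complexity theory.

\begin{theorem}\label{thm:osc}
For every $m\ge1$ there is an exact diagonal quartic in $O(m)$ variables whose trajectory crosses some hyperplane at least $2^m$ times. The trajectory of a regular diagonal quartic in $\nu$ variables meets a hyperplane not containing it for at most $3^\nu$ values of $t$.
\end{theorem}

\begin{proof}
Let $\mathcal T$ be the Chebyshev polynomial of degree $2^{m+2}$. It is computed by $m+2$ iterations of $u\mapsto2u^2-1$. The homotopy $f(x,r)=(x-\mathcal T(r))^2$ is admissible, and its track $x(r)=\mathcal T(r)$ is dominant. This track takes the values $\pm1$ alternately at $2^{m+1}$ points of $(0,1]$. Apply Theorem \ref{thm:univ} with $\varepsilon=\frac12$ and take the hyperplane $\pi=0$.

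For the upper bound, consider the $\nu$ cubic equations $\nabla P(z,t)=0$ and the equation of the hyperplane, in the unknowns $(z,t)$. Near a point of the trajectory, the complex solutions of the cubic equations form an analytic graph over $t$, because the Hessian is invertible. The linear equation does not vanish identically on this graph. So each intersection is an isolated complex solution, and B\'ezout's theorem allows at most $3^\nu$ of them.
\end{proof}

\section{Conclusion}

The mechanism that makes the backward method work for univariate quartics, namely a global minimizer that stays global under heat evolution, can be arranged for every rational polynomial on a box. The price is an error $\varepsilon$, polynomially many additional variables, and coefficients of polynomial bit length. Degree four and bilinear couplings suffice.

The trajectory of the lifted quartic carries out an exhaustive search, so the construction does not speed up minimization. It shows that the absence of jumps and degeneracies does not by itself make a problem tractable. Unless $\mathsf P=\mathsf{NP}$, a polynomial-time guarantee for Gaussian or Steklov continuation needs a further hypothesis, such as the bound on the coefficients in Proposition \ref{prop:follow}.

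\appendix
\section{Polynomial rounding and interpolation}

\begin{lemma}\label{lem:round}
For each $q\ge2$ there is a polynomial $R_q:[-2,2]\to[0,1]$, computed by a circuit with $O(q)$ uniformly bounded gates, such that
\[
|R_q(s)-[s>0]|\le2^{-q}\ \ \text{for }|s|\ge2^{-q},\qquad
|R_q'(s)|,\ |R_q''(s)|\le2^{-q}\ \ \text{for }|s|\ge\tfrac14 .
\]
\end{lemma}

\begin{proof}
Put $S(y)=3y^2-2y^3$, $y_0=\frac12+\frac s4$ and $y_{i+1}=S(y_i)$. The map $S$ preserves $[0,1]$ and satisfies $S(1-y)=1-S(y)$. For $0\le u\le\frac14$,
\[
S(\tfrac12+u)-\tfrac12=\tfrac32u-2u^3\ge\tfrac{11}8u .
\]
If $|s|\ge2^{-q}$, the iterates therefore leave $(\frac14,\frac34)$ on the correct side after $O(q)$ steps. If $|s|\ge\frac14$, they do so after $O(1)$ steps. Afterwards they converge doubly exponentially, because $3S(y)\le(3y)^2$.

The derivatives with respect to $s$ satisfy
\[
y_{i+1}'=S'(y_i)y_i',\qquad y_{i+1}''=S''(y_i)(y_i')^2+S'(y_i)y_i'' ,
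\]
so they grow at most exponentially in $i$. For $|s|\ge\frac14$, the factor $S'(y_i)=6y_i(1-y_i)$ is doubly exponentially small. The recurrences then show the same for $y_i'$, and next for $y_i''$. Take $R_q=y_i$ with $i=O(q)$.
\end{proof}

Let $\psi(s)=\min\{1,\max\{0,s\}\}$.

\begin{lemma}\label{lem:interp}
Let $\Gamma(b,x)$ be a circuit with moderate gates on $[0,1]^m\times D$. For $0\le j\le N'$, where $1\le N'<2^m$, let $f_j(x)$ be its value when $b$ lists the binary digits of $j$. For $j\le N'r\le j+1$ put
\[
\widehat f(x,r)=(1-\lambda)f_j(x)+\lambda f_{j+1}(x),\qquad\lambda=\psi\bigl(2(N'r-j)-\tfrac12\bigr).
\]
Given a rational $\eta>0$, one can construct in polynomial time a circuit $f$, with moderate gates on $D\times[0,1]$, such that $\|f(\cdot,r)-\widehat f(\cdot,r)\|_{C^2(D)}\le\eta$ for all $r\in[0,1]$.
\end{lemma}

\begin{proof}
Put $s=N'r$. An index has nonzero weight in $\widehat f$ only if it is within $\frac34$ of $s$. The weight of the odd index is $\chi=\psi(2\operatorname{dist}(s,2\mathbb Z)-\frac12)$. The distance here is computed by the folds $s\mapsto2^i-|s-2^i|$ for $i=m-1,\dots,0$.

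For an input $u$, perform for $i=m-2,\dots,0$ the operations
\[
b_i=\psi\bigl(8(u-2^i)\bigr),\qquad u\leftarrow u-2^ib_i .
\]
The outputs always lie in $[0,1]$. If the input lies in $[k+\frac18,k+\frac78]$ for an integer $0\le k<2^{m-1}$, they are the digits of $k$. Apply this to $(s+1)/2$ and append the digit $0$, obtaining $b^{\rm ev}$. Apply it to $s/2$ and append the digit $1$, obtaining $b^{\rm odd}$. These vectors list the digits of the even and the odd index whenever that index has nonzero weight. Hence
\[
\widehat f=(1-\chi)\,\Gamma(b^{\rm ev},x)+\chi\,\Gamma(b^{\rm odd},x).
\]

The functions $\chi$, $b^{\rm ev}$ and $b^{\rm odd}$ depend only on $r$. They are built from polynomially many affine operations and positive parts $u_+$, whose arguments are bounded by $C-1$ for some moderate $C$. Replace each $u_+$ by $uR_q(u/C)$. By Lemma \ref{lem:round}, the error of one replacement is at most $C2^{-q}$ for $|u|\le C$. The exact operations are Lipschitz, so the accumulated error is $O(2^{-q})$. By Lemma \ref{lem:circuit}, the gates of $\Gamma$ stay moderate, and the output changes by $O(2^{-q})$ in $C^2(D)$. A polynomially large $q$ completes the proof.
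\end{proof}

\begin{thebibliography}{99}

\bibitem{ABK1} O. Ar\i kan, R.S. Burachik and C.Y. Kaya, ``Backward differential flow'' may not converge to a global minimizer of polynomials, J. Optim. Theory Appl. 167 (2015), 401--408.

\bibitem{ABK} O. Ar\i kan, R.S. Burachik and C.Y. Kaya, Steklov regularization and trajectory methods for univariate global optimization, J. Global Optim. 76 (2020), 91--120.

\bibitem{Ben} C.H. Bennett, Time/space trade-offs for reversible computation, SIAM J. Comput. 18 (1989), 766--776.

\bibitem{BK} R.S. Burachik and C.Y. Kaya, Steklov convexification and a trajectory method for global optimization of multivariate quartic polynomials, Math. Program. 189 (2021), 187--216; arXiv:1912.00332.

\bibitem{EGP} A. Enciso, M.\'A. Garc\'\i a-Ferrero and D. Peralta-Salas, Approximation theorems for parabolic equations and movement of local hot spots, Duke Math. J. 168 (2019), 897--939.

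\bibitem{GJM} B. G\"artner, M. Jaggi and C. Maria, An exponential lower bound on the complexity of regularization paths, J. Comput. Geom. 3 (2012), 168--195.

\bibitem{GPS} P.W. Goldberg, C.H. Papadimitriou and R. Savani, The complexity of the homotopy method, equilibrium selection, and Lemke-Howson solutions, ACM Trans. Econ. Comput. 1(2) (2013); arXiv:1006.5352.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

\bibitem{HLS} E. Hazan, K.Y. Levy and S. Shalev-Shwartz, On graduated optimization for stochastic non-convex problems, Proc. ICML, 2016.

\bibitem{MY} J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, Proc. ICML, 2012.

\bibitem{PKS} L. Piela, J. Kostrowicki and H.A. Scheraga, The multiple-minima problem in the conformational analysis of molecules. Deformation of the potential energy hypersurface by the diffusion equation method, J. Phys. Chem. 93 (1989), 3339--3346.

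\bibitem{Shor} N.Z. Shor, Quadratic optimization problems, Soviet J. Comput. Systems Sci. 25 (1987), 1--11.

\bibitem{SM} L.J. Stockmeyer and A.R. Meyer, Word problems requiring exponential time, Proc. 5th ACM STOC (1973), 1--9.

\bibitem{Wang} Q. Wang, Yuille-Poggio's flow and global minimizer of polynomials through convexification by heat evolution, arXiv:2301.00326.

\bibitem{YMG} A. Yamamura, H. Mabuchi and S. Ganguli, Geometric landscape annealing as an optimization principle underlying the coherent Ising machine, arXiv:2309.08119.

\bibitem{YP} A.L. Yuille and T.A. Poggio, Scaling theorems for zero crossings, IEEE Trans. Pattern Anal. Mach. Intell. 8 (1986), 15--25.

\bibitem{ZZL} J. Zhu, S. Zhao and G. Liu, Solution to global minimization of polynomials by backward differential flow, J. Optim. Theory Appl. 161 (2014), 828--836.

\end{thebibliography}
\end{document}
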